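# Stealthy Attacks on Completely Measured AC Grids: How Much of the State Must the Attacker Know?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under the DC model, one fixed false data vector evades bad data detection at every operating point. Under the AC model, attacks are usually designed with access to all current measurements or to a local state estimate. This study determines how much state information an additive attack needs in a completely measured grid, for example one with all voltage magnitudes and with real and reactive flows at one end of every line. To falsify the complex voltage ratio between two buses without leaving a residual, $2r-1$ real numbers depending continuously on the state are necessary and sufficient. Here $r$ is the smallest size of a spanning forest of a cut separating the two buses. The formula holds for every connected topology and all nonzero line admittances. Next, suppose that noise and voltage magnitudes are bounded, and that the state takes random steps of size at most $\nu$ with suitably bounded density. To sustain an attack that distorts the ratio by at least $\delta$, changes the voltages by $O(\delta)$, and passes a residual threshold $\epsilon\le\nu\delta$, the attacker needs exactly $(2r-1)\log_2(\nu\delta/\epsilon)+O(1)$ bits per scan. Computing $r$ is NP-hard, but one maximum flow approximates it within a factor of two. For arbitrary sets of voltage magnitude and power sensors, we obtain upper and lower bounds.**

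***Index Terms*—State estimation, false data injection attack, disclosure resources, security index, data rate, matrix completion**

## I. Introduction

A false data injection attack (FDIA) adds a vector $\mathbf b$ to the readings used in state estimation (SE). It is stealthy if the corrupted readings are those of some other state, since bad data detection (BDD) then sees no residual. Attacks are commonly ranked by the number of sensors that the attacker must modify.

Jin, Lavaei, and Johansson [1] compute sparse attacks on AC-based SE by semidefinite programming. Two features of their formulation motivate this study. Their Definition 2 makes stealth relative to a state, and their Assumption 1 gives the attacker the entire measurement vector. Neither is needed in the DC model, where a vector in the range of the measurement matrix is stealthy under all states [2].

The objective of this study is to find how far that assumption can be weakened. We ask how large the set of states under which a given $\mathbf b$ is stealthy can be, and hence how much the attacker must learn before choosing $\mathbf b$. The answer measures the protection that confidentiality of real-time data gives against an adversary who already knows the network and can add to every reading.

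### A. Related Work

The framework of [3] distinguishes an attacker's model knowledge, disruption resources, and disclosure resources. The security index of [4] quantifies disruption. In a fully measured DC network it is computable by a minimum cut [5]. The AC analyses in [1] and [6] also concern the sensors to be modified. Model knowledge is the subject of work on blind attacks, including the recent description of AC cycle constraints in [7].

For disclosure, the AC results known to us are sufficient conditions. Rahman and Mohsenian-Rad [8] point out the need for online data and analyze attacks built from imperfect state knowledge, as do Zhao, Mili, and Wang [9]. Liang, Sankar, and Kosut [10] show that a state estimate of the attacked subnetwork is enough. Liu and Li [11] work with local measurements and angle differences. We know of no earlier lower bound on the amount of state information that applies to all attack constructions.

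Several of our tools have precedents. Rotating the phases on one side of a cut is the "ad hoc strategy" of [1, Sec. II-C]. Jacobian ranks for matrix completion are studied at generic points in [12], whereas we need a bound at special points as well. We obtain it from an analogue of the projective invariance of infinitesimal rigidity [13]. This reduces the problem to 0–1 vectors, a role played by thresholding in [5]. Our coding scheme follows the recursive quantizers of data-rate theorems [14]. Minimum cuts with general submodular costs are NP-hard [15], and we prove hardness for the particular cost that arises here.

### B. Contributions

For completely measured networks (Assumption 1), this study provides:

- An exact formula for the number of real values that a stealthy additive attack requires (Theorem 1);
- The critical data rate, up to an additive constant, for sustaining an attack of given amplitude against a randomly moving state under bounded noise (Theorem 2);
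- NP-hardness of the resulting index, together with an approximation and an exactly solvable case (Theorem 3).

For other sensor sets we give bounds (Corollary 2) but no exact formula.

### C. Organization

Sec. II describes the model and defines the index. Sec. III states the results, Sec. IV works out examples, and Sec. V concludes. Proofs are in the appendices.

### D. Notations

*Vector notations.* The conjugate transpose is $(\cdot)^*$, the entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm. The all-ones vector is $\mathbf 1$, and $\mathbf 1_A$ is the indicator vector of $A$. Dimensions and volumes are real, with $\mathbb C^n\cong\mathbb R^{2n}$.

*Graph notations.* For a set $S$ of buses, $\partial S$ is the set of lines with exactly one end in $S$. For a set $H$ of lines, $\operatorname{rk}(H)$ is the number of lines in a spanning forest of $H$.

## II. State knowledge in attacks on AC-based state estimation

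### A. Power system modeling

The grid is a connected simple graph $\mathcal G$ with $n\ge2$ buses. States lie in $\mathcal V=(\mathbb C\setminus\{0\})^n$. We fix no reference angle, since a common phase does not affect the readings. As in [1], the noiseless readings are

$$\mathbf f(\mathbf v)=\mathbb M(\mathbf v\mathbf v^*),\qquad \mathbb M(\mathbf X)=\big(\operatorname{trace}(\mathbf M_i\mathbf X)\big)_{i=1}^{n_m}.$$

Each $\mathbf M_i$ lies in the real space $\mathbb H(\mathcal G)$ of Hermitian matrices supported on the diagonal and on the lines. This covers squared voltage magnitudes, branch flows, and nodal injections.

**Assumption 1** (Complete measurement). *The matrices $\mathbf M_i$ span $\mathbb H(\mathcal G)$.*

Equivalently, the readings linearly determine $|v_k|^2$ at every bus and $v_k\bar v_l$ on every line. This holds if all voltage magnitudes and the real and reactive flows at one end of each line are measured. The line admittances may be any nonzero numbers, and shunts, transformers, and further sensors are allowed.

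Without shunts and transformers, it also holds if all four flows on every line and a single magnitude are measured. Indeed, the four flows on a line determine $|v_k|^2-|v_l|^2$ linearly.

### B. FDIA framework

For a true state $\mathbf v$ and a spurious state $\tilde{\mathbf v}$, write $z_k=\tilde v_k/v_k$. Fix distinct target buses $s$ and $t$. The *distortion* $|z_s-z_t|$ is nonzero exactly when $\tilde v_sv_t\ne\tilde v_tv_s$, that is, when the voltage ratio between the targets is falsified.

**Definition 1** (Stealth region). *The stealth region of $\mathbf b\in\mathbb R^{n_m}$ is*

$$\Sigma_{st}(\mathbf b)=\{\mathbf v\in\mathcal V:\ \mathbf f(\mathbf v)+\mathbf b=\mathbf f(\tilde{\mathbf v})\text{ for some }\tilde{\mathbf v}\in\mathbb C^n\text{ with }z_s\ne z_t\}.$$

**Definition 2** (Disclosure index). *A $d$-dimensional strategy on a nonempty open set $U\subseteq\mathcal V$ consists of a continuous summary $\omega:U\to\mathbb R^d$ and an arbitrary map $\beta:\mathbb R^d\to\mathbb R^{n_m}$ such that*

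$$\mathbf v\in\Sigma_{st}\big(\beta(\omega(\mathbf v))\big)\quad\text{for all }\mathbf v\in U.$$

*The disclosure index $\kappa_{st}$ is the least $d$ for which a strategy exists on some $U$.*

This definition favors the attacker. The set $U$ may be arbitrarily small, the summary may combine data from the whole grid, and $\mathbf b$ need not be sparse. In the DC model the corresponding index is zero.

## III. Disclosure index of the FDIA problem

### A. Exact formula

Define

$$r_{st}=r_{st}(\mathcal G)=\min\{\operatorname{rk}(\partial S):\ s\in S,\ t\notin S\}.$$

Let $\mathcal T(\mathbf u)=\{\mathbb M(\mathbf u\mathbf x^*+\mathbf x\mathbf u^*):\mathbf x\in\mathbb C^n\}$ be the range of the Jacobian of $\mathbf f$ at $\mathbf u$. Under Assumption 1, its dimension is $2n-1$ for $\mathbf u\in\mathcal V$. The next lemma shows that the ranges at a true state and a spurious state always differ in at least $2r_{st}-1$ directions. It needs no genericity, which matters because the attacker chooses the spurious state.

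**Lemma 1.** *Under Assumption 1, let $\mathbf v\in\mathcal V$ and $\mathbf u\in\mathbb C^n$ satisfy $u_s/v_s\ne u_t/v_t$. Then*

$$\dim\big(\mathcal T(\mathbf v)+\mathcal T(\mathbf u)\big)\ \ge\ (2n-1)+(2r_{st}-1).$$

*Proof.* See Appendix A. □

**Theorem 1.** *Under Assumption 1, every stealth region $\Sigma_{st}(\mathbf b)$ is a semialgebraic set of dimension at most $2n-(2r_{st}-1)$, and*

$$\kappa_{st}=2r_{st}-1.$$

*A strategy of this dimension exists in a neighborhood of every state in $\mathcal V$.*

*Proof.* See Appendix B. □

The optimal strategy rotates one side of a cut by a state-dependent angle. The products $v_k\bar v_l$ on a spanning forest of the cut determine those on the whole cut, which accounts for $2r_{st}$ numbers. The freedom to choose the angle saves one of them.

**Corollary 1.** *Under Assumption 1:*

1. *Every $\mathbf b\ne\mathbf 0$ is stealthy only under a set of states of measure zero.*
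2. *A strategy whose summary consists of sensor readings uses at least $2r_{st}-1$ sensors. If all magnitudes and all flows are measured, $3r_{st}$ sensors suffice.*

**Corollary 2.** *For any set of sensors with $\mathbf M_i\in\mathbb H(\mathcal G)$, one has $\kappa_{st}\le2r_{st}(\mathcal G)-1$. If the span of the $\mathbf M_i$ contains $\mathbb H(\mathcal G_0)$ for a connected subgraph $\mathcal G_0$ containing $s$ and $t$, then $\kappa_{st}\ge2r_{st}(\mathcal G_0)-1$.*

*Proof.* See Appendix B for both corollaries. □

### B. Data rate of a sustained attack

We now allow noise, a detection threshold, and a moving state. Fix $0<v_{\min}<v_{\max}$ and set

$$\Omega=\{\mathbf v:\ v_{\min}\le|v_k|\le v_{\max}\text{ for all }k\},\qquad \mu=v_{\max}^2/v_{\min}^2.$$

Fix also a constant $K\ge\mu$. At each scan, the operator receives $\mathbf f(\mathbf v)+\mathbf e+\mathbf b$, where $\|\mathbf e\|\le\epsilon/2$.

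**Definition 3** (Success). *An attack succeeds at a scan with amplitude $\delta$ if some $\tilde{\mathbf v}\in\Omega$ satisfies*

$$\|\mathbf f(\mathbf v)+\mathbf e+\mathbf b-\mathbf f(\tilde{\mathbf v})\|\le\epsilon,\qquad |z_s-z_t|\ge\delta,\qquad \|\mathbf z-\mathbf 1\|_\infty\le K\delta. \tag{1}$$

The last condition keeps side effects proportional to the intended distortion. It is void when $K\delta\ge1+\sqrt\mu$. For a fixed $\delta$, it can therefore be removed by taking $K$ large.

**Assumption 2** (State motion). *The states $\mathbf v^0,\mathbf v^1,\ldots$ lie in $\Omega$, with $\mathbf v^0$ fixed and $\|\mathbf v^j-\mathbf v^{j-1}\|\le\nu$. Given the earlier states, $\mathbf v^j$ has a density bounded by $D\nu^{-2n}$.*

In a *rate-$R$ scheme*, an observer sees the states and the noise and sends $R$ bits per scan. An injector chooses $\mathbf b^j$ from the bits received up to and including scan $j$. Both know $\mathbf v^0$, and they may share randomness that is independent of the states.

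**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\kappa=2r_{st}-1$. There are constants $C_1,C_2$, depending only on the network, the sensors, $\Omega$, and $K$, such that the following hold for all $\epsilon,\nu>0$ and $0<\delta\le1/\mu$:*

1. *Every rate-$R$ scheme succeeds at all of the first $T$ scans with probability at most*
$$\Big(C_1D\,2^R\big(\epsilon/(\nu\delta)\big)^{\kappa}\Big)^T.$$
2. *If $2^R\ge C_2\max\{1,\nu\delta/\epsilon\}^{\kappa}$, some rate-$R$ scheme succeeds at every scan.*

*Proof.* See Appendix C. □

For fixed $D$ and $\epsilon\le\nu\delta$, the critical rate is thus

$$(2r_{st}-1)\log_2(\nu\delta/\epsilon)+O(1)\quad\text{bits per scan}.$$

Below this rate, the survival probability decays exponentially in the number of scans. Above it, the attack lasts indefinitely.

### C. Computation of the index

Let $\lambda_{st}$ be the least number of lines in a cut separating $s$ and $t$. Let $h_{st}$ be the least number of buses incident with the lines of such a cut. Each can be computed by one maximum flow.

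**Theorem 3.** *Under Assumption 1:*

1. *Computing $\kappa_{st}$ is NP-hard, even when $s$ and $t$ are adjacent.*
2. *$h_{st}-1\le\kappa_{st}\le2h_{st}-3$.*
3. *If $\lambda_{st}\le3$, then $\kappa_{st}=2\lambda_{st}-1$.*

*Proof.* See Appendix D. □

The first statement contrasts with the DC security index, which is tractable under full measurement [5].

### D. Discussion of theoretical results

Under complete measurement, the access assumed in [1] can be weakened considerably but cannot be removed. The information needed depends on one cut and not on the size of the grid. By Corollary 2, no choice of magnitude and power sensors can force the attacker to learn more than $2r_{st}-1$ numbers.

The lower bounds concern additive attacks, as in [1]. Overwriting a reading is an additive attack that depends on that reading, so an overwritten sensor counts as read in Corollary 1. Confidentiality therefore helps when the adversary can bias more readings than it can read or replace.

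The first part of Theorem 2 applies to any estimator whose output must lie in $\Omega$ and pass the residual test. The constants in that theorem depend on the network and have not been optimized.

## IV. Examples

*The six-bus system.* The network in [1, Fig. 3] has lines 1–2, 2–3, 2–6, 3–5, 3–6, 4–5, and 5–6. In the shunt-free model its sensor set satisfies Assumption 1. Theorem 3 gives the following values.

| Target line | $\lambda_{st}$ | $\kappa_{st}$ |
|---|---|---|
| 1–2, 4–5 | 1 | 1 |
| 2–3, 2–6, 3–5, 5–6 | 2 | 3 |
| 3–6 | 3 | 5 |

The system has 40 sensors and 11 state variables, yet one well-chosen number suffices to attack line 1–2. Line 3–6 requires five.

*Forests versus cuts.* Take two cliques with $a^2+2$ buses each, containing $s$ and $t$ respectively. Join $a$ buses of the first to $a$ buses of the second by a complete bipartite graph. A cut that splits a clique has rank at least $a^2+1$. Hence $\lambda_{st}=a^2$, whereas $r_{st}=2a-1$ and $\kappa_{st}=4a-3$. The information needed can thus be of the order of the square root of the number of lines attacked.

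## V. Conclusion

In a completely measured AC grid, a stealthy additive attack on a voltage ratio requires exactly $2r_{st}-1$ real numbers about the operating point. Under the noise and motion model of Sec. III-B, the same integer governs the data rate needed to sustain the attack. It provides a measure of disclosure resources to set beside the usual sparsity indices. An exact formula for incomplete sensor sets remains open.

## References

[1] M. Jin, J. Lavaei, and K. H. Johansson, "Power grid AC-based state estimation: Vulnerability analysis against cyber attacks," *IEEE Trans. Autom. Control*, DOI 10.1109/TAC.2018.2852774.

[2] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 1, 2011.

[3] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

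[4] H. Sandberg, A. Teixeira, and K. H. Johansson, "On security indices for state estimators in power networks," in *First Workshop on Secure Control Systems*, 2010.

[5] J. M. Hendrickx, K. H. Johansson, R. M. Jungers, H. Sandberg, and K. C. Sou, "Efficient computations of a security index for false data attacks in power networks," *IEEE Trans. Autom. Control*, vol. 59, no. 12, 2014.

[6] G. Hug and J. A. Giampapa, "Vulnerability assessment of AC state estimation with respect to false data injection cyber-attacks," *IEEE Trans. Smart Grid*, vol. 3, no. 3, 2012.

[7] X. Li, C. Xiao, J. Cohen, A. Elyashar, Y. Weng, and R. Puzis, "Blind false data injection attacks on power system state estimation: From DC cycle spaces to AC cycle manifolds," arXiv:2609.10631, 2026.

[8] M. A. Rahman and H. Mohsenian-Rad, "False data injection attacks against nonlinear state estimation in smart power grids," in *IEEE PES General Meeting*, 2013.

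[9] J. Zhao, L. Mili, and M. Wang, "A generalized false data injection attacks against power system nonlinear state estimator and countermeasures," *IEEE Trans. Power Syst.*, vol. 33, no. 5, 2018.

[10] J. Liang, L. Sankar, and O. Kosut, "Vulnerability analysis and consequences of false data injection attack on power system state estimation," *IEEE Trans. Power Syst.*, vol. 31, no. 5, 2016.

[11] X. Liu and Z. Li, "False data attacks against AC state estimation with incomplete network information," *IEEE Trans. Smart Grid*, vol. 8, no. 5, 2017.

[12] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, no. 4, 2010.

[13] H. Crapo and W. Whiteley, "Statics of frameworks and motions of panel structures, a projective geometric introduction," *Structural Topology*, no. 6, 1982.

[14] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

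[15] S. Jegelka and J. Bilmes, "Graph cuts with interacting edge costs: Examples, approximations, and algorithms," arXiv:1402.0240, 2014.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

[18] E. L. Lawler, "Cutsets and partitions of hypergraphs," *Networks*, vol. 3, 1973.

## Appendix A: Proof of Lemma 1

Throughout the appendices, $r=r_{st}$ and $\kappa=2r-1$.

Let $\Pi(\mathbf X)$ list the entries of a Hermitian matrix $\mathbf X$ on the diagonal and on the lines. By Assumption 1, $\mathbb M$ is $\Pi$ followed by an injective linear map. Hence $\tau(\mathbf v,\mathbf u):=\dim(\mathcal T(\mathbf v)+\mathcal T(\mathbf u))$ is the rank of the real-linear map

$$(\mathbf x,\mathbf y)\mapsto\Pi(\mathbf v\mathbf x^*+\mathbf x\mathbf v^*+\mathbf u\mathbf y^*+\mathbf y\mathbf u^*). \tag{2}$$

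This rank has three properties:

- **(P1)** It depends only on the complex span of $\mathbf v$ and $\mathbf u$, because $(a\mathbf v+a'\mathbf u)\mathbf x^*=\mathbf v(\bar a\mathbf x)^*+\mathbf u(\bar a'\mathbf x)^*$.
- **(P2)** It is unchanged when $\mathbf v$ and $\mathbf u$ are multiplied by the same invertible diagonal matrix $\mathbf D$. Indeed, $\Pi(\mathbf D\mathbf X\mathbf D^*)$ is an invertible linear function of $\Pi(\mathbf X)$.
- **(P3)** It is lower semicontinuous in $(\mathbf v,\mathbf u)$.

### A. Reduction to a cut

Put $z_k=u_k/v_k$ and $A=\{k:z_k=z_s\}$, and let $B$ be the complement of $A$. Then $s\in A$ and $t\in B$.

For small $\eta>0$, the vector $\mathbf g=\mathbf z+(\eta-z_s)\mathbf 1$ has no zero entry. Applying (P2), (P1), and (P2) in turn gives

$$\tau(\mathbf v,\mathbf u)=\tau(\mathbf 1,\mathbf z)=\tau(\mathbf g,\eta\mathbf 1)=\tau\big(\mathbf 1,(\eta/g_k)_k\big).$$

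As $\eta\to0$, the last vector tends to $\mathbf 1_A$. By (P3) and (P1),

$$\tau(\mathbf v,\mathbf u)\ge\tau(\mathbf 1,\mathbf 1_A)=\tau(\mathbf 1_A,\mathbf 1_B). \tag{3}$$

### B. Rank at a cut

Let the subgraphs induced by $A$ and $B$ have $p$ and $q$ connected components, respectively. For the pair $(\mathbf 1_A,\mathbf 1_B)$, the $(k,l)$ entry of (2) is

$$x_k+\bar x_l\quad(k,l\in A),\qquad y_k+\bar y_l\quad(k,l\in B),\qquad y_k+\bar x_l\quad(k\in A,\ l\in B).$$

The first two families involve only $\mathbf x|_A$ and $\mathbf y|_B$. They vanish exactly when these vectors are purely imaginary and constant on each component. Their joint rank is therefore $2n-p-q$.

The third family involves only $\mathbf y|_A$ and $\bar{\mathbf x}|_B$, and is complex-linear in them. After a sign change on $B$, its matrix is the oriented incidence matrix of $\partial A$, which has rank $\operatorname{rk}(\partial A)$. Thus

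$$\tau(\mathbf 1_A,\mathbf 1_B)=2n-p-q+2\operatorname{rk}(\partial A). \tag{4}$$

### C. Counting components

Let $A_1$ be the component of $A$ containing $s$. Then $\partial A_1\subseteq\partial A$ and $\operatorname{rk}(\partial A_1)\ge r$.

Since $\mathcal G$ is connected, each of the other $p-1$ components of $A$ is incident with a line of $\partial A$. Choose one such line per component. The end in $A$ of a chosen line meets neither $\partial A_1$ nor any other chosen line. Adding these lines to $\partial A_1$ therefore raises the rank by $p-1$, so

$$\operatorname{rk}(\partial A)\ge r+p-1.$$

The same argument for the component of $B$ containing $t$ gives $\operatorname{rk}(\partial A)\ge r+q-1$. Adding the two inequalities and using (3) and (4) yields $\tau(\mathbf v,\mathbf u)\ge2n+2r-2$. □

Finally, (P2) and the computation above with $A$ equal to the set of all buses give a fact used below. For $\mathbf u\in\mathcal V$, the kernel of $\mathbf x\mapsto\mathbb M(\mathbf u\mathbf x^*+\mathbf x\mathbf u^*)$ is $\mathrm i\mathbb R\mathbf u$.

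## Appendix B: Proofs of Theorem 1 and Its Corollaries

### A. Lower bound

The set

$$Z=\{(\mathbf v,\tilde{\mathbf v})\in\mathcal V\times\mathbb C^n:\ \mathbf f(\tilde{\mathbf v})-\mathbf f(\mathbf v)=\mathbf b,\ z_s\ne z_t\}$$

is semialgebraic, and so is its projection $\Sigma_{st}(\mathbf b)$. By Lemma 1, the defining equations have Jacobian rank at least $2n-1+\kappa$ at every point of $Z$. Hence $Z$ is locally contained in a manifold of dimension $2n+1-\kappa$.

The condition $z_s\ne z_t$ forces $\tilde{\mathbf v}\ne\mathbf 0$. Every nonempty fiber of the projection therefore contains the circle $\{e^{\mathrm i\theta}\tilde{\mathbf v}\}$. A semialgebraic map whose nonempty fibers all have dimension at least one lowers dimension by at least one [16, Sec. 9.3]. Thus $\dim\Sigma_{st}(\mathbf b)\le2n-\kappa$.

Now consider a $d$-dimensional strategy on $U$. Since $\kappa<2n$, we may assume that $d<2n$. By Hurewicz's theorem [17, Thm. VI.7], a continuous map from a closed $2n$-cube to $\mathbb R^d$ has a fiber of topological dimension at least $2n-d$. Apply this to $\omega$ on a cube in $U$.

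The resulting fiber lies in a single stealth region. That region is a finite union of cells of dimension at most $2n-\kappa$, so its topological dimension is at most $2n-\kappa$. Hence $d\ge\kappa$.

### B. Construction

Choose $S$ attaining $r$, and let $e_1,\dots,e_r$ be a spanning forest of $\partial S$. For a line $e=(k,l)$ with $k\in S$ and $l\notin S$, put $W_e=v_k\bar v_l$. Fix a constant $a>0$. On the open set where $2|W_{e_1}|>a$, define

$$\phi=2\arcsin\frac{a}{2|W_{e_1}|},\qquad u_e=\mathrm i\,e^{\mathrm i\phi/2}\frac{W_e}{|W_{e_1}|}. \tag{5}$$

Let $\tilde v_k=e^{\mathrm i\phi}v_k$ for $k\in S$, and $\tilde v_k=v_k$ otherwise. Then

$$|z_s-z_t|=\|\mathbf z-\mathbf 1\|_\infty=a/|W_{e_1}|>0. \tag{6}$$

Only the line products on $\partial S$ change, and $W_e$ changes by $(e^{\mathrm i\phi}-1)W_e=a\,u_e$.

For any line $(k,l)\in\partial S$, the forest contains a path $k=k_1,l_1,k_2,\dots,k_j,l_j=l$ alternating between $S$ and its complement. Telescoping gives

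$$u_{(k,l)}=\prod_{i=1}^{j}u_{(k_i,l_i)}\Big/\prod_{i=1}^{j-1}u_{(k_{i+1},l_i)}.$$

Consequently,

$$\mathbf f(\tilde{\mathbf v})-\mathbf f(\mathbf v)=a\,\Gamma(\mathbf u),\qquad\mathbf u=\mathbf u(\mathbf v)=(u_{e_1},\dots,u_{e_r}), \tag{7}$$

where $\Gamma$ is a smooth map on $(\mathbb C\setminus\{0\})^r$ that depends on neither $a$ nor $\mathbf v$.

Since $|u_{e_1}|=1$, the vector $\mathbf u$ is described by $2r-1$ real numbers: a local branch of $\arg u_{e_1}$ and the real and imaginary parts of the other entries. Taking $a$ small gives a $\kappa$-dimensional strategy near any prescribed state. This proves Theorem 1. □

### C. Proof of Corollary 1

Suppose that $\mathbf f(\mathbf v)+\mathbf b=\mathbf f(\tilde{\mathbf v})$ with $\mathbf b\ne\mathbf 0$. If $\mathbf z$ is not constant, then $\mathbf v$ lies in the stealth region of $\mathbf b$ for some pair of buses. These finitely many regions have measure zero.

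If $\mathbf z$ is constant, then $\mathbf f(\mathbf v)$ is a real multiple of $\mathbf b$. The readings determine $\mathbf v\in\mathcal V$ up to phase, so such states lie in one complex line. This proves the first claim.

Readings are continuous in the state, which gives the lower bound in the second claim. For the upper bound, root each tree of the forest $e_1,\dots,e_r$. Read the magnitude at each root, and read the two flows at the parent end of each forest line. From $|v_k|^2$ and these flows, one obtains $v_k\bar v_l$ and then $|v_l|^2$. Thus at most $3r$ readings determine $\mathbf u$. □

### D. Proof of Corollary 2

The construction does not use Assumption 1, which gives the upper bound.

For the lower bound, the squared magnitudes and line products of $\mathcal G_0$ are linear functions of the readings. Hence $\Sigma_{st}(\mathbf b)$ is contained in the product of a stealth region of the completely measured network $\mathcal G_0$ with the space of the remaining voltages. Its codimension is at least $2r_{st}(\mathcal G_0)-1$, and Hurewicz's theorem applies as before. □

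## Appendix C: Proof of Theorem 2

Constants denoted by $C$ depend only on the network, the sensors, $\Omega$, and $K$. Let $\Sigma^{\epsilon,\delta}(\mathbf b)$ be the set of $\mathbf v\in\Omega$ for which some $\tilde{\mathbf v}\in\Omega$ satisfies the last two conditions of (1) together with $\|\mathbf f(\mathbf v)+\mathbf b-\mathbf f(\tilde{\mathbf v})\|\le2\epsilon$. Success at a scan implies $\mathbf v\in\Sigma^{\epsilon,\delta}(\mathbf b)$.

**Lemma 2.** *For every $\mathbf b$, every $0<\delta\le1$, and every ball $\mathcal B$ of radius $\nu$,*

$$\operatorname{vol}\big(\Sigma^{\epsilon,\delta}(\mathbf b)\cap\mathcal B\big)\le C\nu^{2n-\kappa}(\epsilon/\delta)^\kappa.$$

*Proof.* Rotate $\tilde{\mathbf v}$ so that $z_s>0$. The angle $\theta$ of the original $z_s$ satisfies $|e^{\mathrm i\theta}-1|\le2|z_s-1|\le2K\delta$. After the rotation, therefore, $\mathbf z=\mathbf 1+\delta\mathbf w$ with

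$$\mathbf w\in\mathcal W:=\{\mathbf w\in\mathbb C^n:w_s\in\mathbb R\},\qquad\|\mathbf w\|_\infty\le3K,\qquad|w_s-w_t|\ge1. \tag{8}$$

Put $\mathbf c=\mathbf v\circ\mathbf w$, so that $\tilde{\mathbf v}=\mathbf v+\delta\mathbf c$, and define the polynomial map

$$F(\delta,\mathbf v,\mathbf w)=\mathbb M(\mathbf v\mathbf c^*+\mathbf c\mathbf v^*+\delta\,\mathbf c\mathbf c^*).$$

The residual condition becomes $\|F-\mathbf b/\delta\|\le2\epsilon/\delta$. Let $\mathcal K$ be the compact set of triples $(\delta,\mathbf v,\mathbf w)\in[0,1]\times\Omega\times\mathcal W$ satisfying (8) and $\mathbf v+\delta\mathbf c\in\Omega$. Note that $\mathcal K$ includes $\delta=0$.

Fix a point of $\mathcal K$, and first let $\mathbf w$ vary in all of $\mathbb C^n$. Using $(\mathbf v,\mathbf c)$ as coordinates, the derivative of $F$ at fixed $\delta$ has range

$$\mathcal T(\mathbf c)+\mathcal T(\mathbf v+\delta\mathbf c)=\mathcal T(\mathbf v)+\mathcal T(\mathbf c).$$

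By Lemma 1, its dimension is at least $2n-1+\kappa$.

The derivative in $\mathbf w$ alone has kernel $\mathrm i\mathbb R\mathbf z$, by the last paragraph of Appendix A. This line is complementary to $\mathcal W$, because $z_s$ is real and nonzero. Restricting $\mathbf w$ to $\mathcal W$ thus leaves the range unchanged and makes the derivative in $\mathbf w$ injective. Since $\dim\mathcal W=2n-1$, there is a set $I$ of $\kappa$ real coordinates of $\mathbf v$ such that the derivative in $(\mathbf v_I,\mathbf w)$ is injective.

By continuity of the derivative, there are $\gamma>0$ and an open box around the chosen point in which

$$\|F(\delta,\mathbf v,\mathbf w)-F(\delta,\mathbf v',\mathbf w')\|\ge\gamma\|\mathbf v_I-\mathbf v'_I\|$$

whenever $\mathbf v$ and $\mathbf v'$ agree outside $I$. Finitely many such boxes cover $\mathcal K$, and they do not depend on $\mathbf b$, $\epsilon$, $\delta$, or $\nu$.

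Within one box, fix $\delta$ and the $2n-\kappa$ coordinates outside $I$. The values of $\mathbf v_I$ that satisfy the residual condition for some $\mathbf w$ form a set of diameter at most $4\epsilon/(\gamma\delta)$. In $\mathcal B$, each remaining coordinate ranges over an interval of length at most $2\nu$. Fubini's theorem and summation over the boxes complete the proof. □

### A. Proof of the first statement

Condition on the shared randomness. The injector can then produce at most $2^{RT}$ sequences $(\mathbf b^1,\dots,\mathbf b^T)$.

Fix one such sequence. By Assumption 2 and Lemma 2, the conditional probability of $\mathbf v^j\in\Sigma^{\epsilon,\delta}(\mathbf b^j)$, given the earlier states, is at most $CD(\epsilon/(\nu\delta))^\kappa$. Multiply these bounds over $j$ and take a union bound over the sequences. □

### B. Proof of the second statement

Use (5) with $a=\delta v_{\max}^2$. On $\Omega$, the argument of the arcsine is at most $\delta\mu/2\le1/2$. The quantity in (6) lies in $[\delta,\mu\delta]$, and $\tilde{\mathbf v}\in\Omega$. The last two conditions of (1) therefore hold.

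The vector $\mathbf u(\mathbf v)$ lies in the compact set

$$\mathcal U=\{|u_{e_1}|=1\}\times\prod_{i=2}^{r}\{1/\mu\le|u_{e_i}|\le\mu\}.$$

By smoothness and compactness, there is a constant $L$, independent of $\delta$, such that $\mathbf v\mapsto\mathbf u(\mathbf v)$ is $L$-Lipschitz on $\Omega$ and $v_{\max}^2\Gamma$ is $L$-Lipschitz on $\mathcal U$. Put $\eta=\epsilon/(2L\delta)$.

The observer and the injector maintain a common estimate $\hat{\mathbf u}^j\in\mathcal U$ within distance $\eta$ of $\mathbf u(\mathbf v^j)$, starting from $\hat{\mathbf u}^0=\mathbf u(\mathbf v^0)$. At scan $j$, the point $\mathbf u(\mathbf v^j)$ lies in $\mathcal U$ within distance $\eta+L\nu$ of $\hat{\mathbf u}^{j-1}$.

Since $\mathcal U$ is the product of a circle and $r-1$ planar annuli, this part of $\mathcal U$ can be covered by

$$C(1+L\nu/\eta)^{2r-1}\le C_2\max\{1,\nu\delta/\epsilon\}^\kappa$$

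balls of radius $\eta$ with centers in $\mathcal U$. The observer names a ball containing $\mathbf u(\mathbf v^j)$, and its center becomes $\hat{\mathbf u}^j$.

The injector adds $\mathbf b^j=a\,\Gamma(\hat{\mathbf u}^j)$. By (7), the residual at $\tilde{\mathbf v}$ is at most $\epsilon/2+\delta L\eta=\epsilon$. □

## Appendix D: Proof of Theorem 3

By Theorem 1, it suffices to study $r$.

### A. NP-hardness

Take an instance of maximum independent set with vertices $1,\dots,p$, with $q\ge1$ edges, and with independence number $\alpha$. Create disjoint cliques $Q_s,Q_t,Q_1,\dots,Q_p$, each having $N=12q+2p$ buses. Add the following lines:

- For each vertex $i$, one line between $Q_i$ and $Q_t$.
- For each edge $ij$ with $i<j$, a six-cycle whose buses lie successively in $Q_s,Q_i,Q_s,Q_t,Q_j,Q_t$.
- For each such edge, one further line between $Q_i$ and $Q_t$, and two further lines between $Q_j$ and $Q_s$.

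The cliques are large enough for all these cycles and single lines to be chosen pairwise vertex-disjoint, and we choose them so. The resulting graph is connected. Let $s\in Q_s$ and $t\in Q_t$ be adjacent buses on one of the six-cycles.

A cut that splits a clique contains a complete bipartite graph on $N$ buses. Its rank is at least $N-1\ge5q+p$.

For any other cut $\partial S$ with $s\in S$ and $t\notin S$, set $x_i=0$ if $Q_i\subseteq S$ and $x_i=1$ otherwise. The rank is additive over the vertex-disjoint pieces. The six-cycle of $ij$ has $2x_i+2+2(1-x_j)$ lines in the cut. Their rank is one less than their number exactly when all six are cut, that is, when $x_i(1-x_j)=1$. Together with its three further lines, edge $ij$ contributes

$$2x_i+2+2(1-x_j)-x_i(1-x_j)+(1-x_i)+2x_j=5+x_ix_j.$$

Each vertex $i$ contributes $1-x_i$. The total is

$$5q+p-\sum_ix_i+\sum_{ij}x_ix_j.$$

If an edge has both ends set to one, setting one of them to zero does not increase this expression. Its minimum is therefore attained at an independent set, and $r=5q+p-\alpha$.

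### B. Approximation and the exact case

A cut incident with $h$ buses has between $1$ and $h/2$ connected components, so its rank lies in $[h/2,\,h-1]$. Hence $h_{st}/2\le r\le h_{st}-1$, which is the second statement.

A bus is incident with $\partial S$ exactly when $S$ splits the set consisting of that bus and its neighbors. Thus $h_{st}$ is a minimum $s$–$t$ cut value in a hypergraph, which one maximum flow computes [18].

Finally, $r\le\lambda_{st}$ always holds. A cut is a simple bipartite graph, so it can contain a cycle only if its rank is at least three. If $r\le2$, an optimal cut is therefore a forest, and $\lambda_{st}=r$. If $r\ge3$ and $\lambda_{st}\le3$, both equal three. This proves the third statement. □
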